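\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[text={33pc,605pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
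\newcommand{\av}{\operatorname{av}}

\title[From weak concentration to modified log-Sobolev]{From weak concentration bounds to modified log-Sobolev inequalities for finite-range Gibbs point processes with bounded attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a translation-invariant Gibbs point process on \(\R^d\), \(d\ge2\), whose interaction has finite range and bounded attraction. Hard spheres and the area interaction are examples, at any activity. A modified logarithmic Sobolev inequality implies that observables with the gradient bounds of an average over volume \(v\) deviate with probability at most \(\e^{-cv}\). We prove a strong converse. If these probabilities are at most \(\e^{-\psi(v)}\) with \(\psi(v)/v^{(d-2)/(d-1)}\to\infty\), then the modified logarithmic Sobolev inequality holds, the influence of boundary conditions decays exponentially, and there is no other Gibbs measure, translation-invariant or not. The required rate lies below surface order. Within this class of processes, a spectral gap suffices for \(d=2\), and any improvement on exponential concentration suffices for \(d=3\).
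\end{abstract}

\maketitle

\section{Concentration bounds, modified logarithmic Sobolev inequalities and a gap between concentration rates}\label{sec:intro}

Herbst's argument turns a logarithmic Sobolev inequality into concentration of Lipschitz functions. In general it cannot be reversed. The classical converses, due to Wang \cite{Wan97} and Milman \cite{Mil10}, assume a lower bound on curvature, together with Gaussian concentration strong enough to compensate for its negative part. Gibbs measures far from the high-temperature regime offer no such convexity, but they are local. We show that locality gives more than a converse: a concentration bound much weaker than Herbst's already forces the functional inequality.

We work with point processes. Let \(\Omega\) be the space of locally finite subsets of \(\R^d\), identified with counting measures, and let \(\pi\) be the Poisson point process of intensity one. We write \(\eta_\Lambda=\eta\cap\Lambda\), and \(\Fcal_\Lambda\) for the \(\sigma\)-algebra generated by \(\eta_\Lambda\). A function \emph{depends on} \(\Lambda\) if it is \(\Fcal_\Lambda\)-measurable, and is \emph{local} if it depends on a bounded set. Put
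\[
D_xF(\eta)=F(\eta+\delta_x)-F(\eta),\qquad \Gamma(F)=\int_{\R^d}(D_xF)^2\,\dd x .
\]

The interaction is given by a measurable, translation-invariant \emph{birth rate}, or Papangelou intensity, \(b\colon\R^d\times\Omega\to[0,\infty)\) with \(b(x,\eta)b(y,\eta+\delta_x)=b(y,\eta)b(x,\eta+\delta_y)\). The Boltzmann weight of \(\xi=\{x_1,\dots,x_n\}\) in the presence of a disjoint configuration \(\eta\) is
\[
w(\xi\,|\,\eta)=\prod_{k=1}^n b(x_k,\eta+\delta_{x_1}+\dots+\delta_{x_{k-1}}).
\]
Distances are taken in the maximum norm. Throughout, we assume that there are \(R,C_0<\infty\) with the following properties.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item \emph{Finite range:} \(b(x,\cdot)\) depends on \(x+[-R,R]^d\).
\item \emph{Bounded attraction:} \(w(\xi\,|\,\eta)\le C_0\,w(\xi\,|\,\eta')\) whenever \(\eta'\subseteq\eta\) and \(\xi\) has diameter at most \(R\).
\end{enumerate}
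In particular \(b\le\bar b:=C_0b(0,\emptyset)\). Neither assumption is a smallness condition.

\begin{example}[Repulsive pair potentials]\label{ex:pair}
Let \(z>0\) and let \(\varphi\colon\R^d\to[0,\infty]\) be even with bounded support. Then \(b(x,\eta)=z\exp(-\sum_{y\in\eta}\varphi(x-y))\) satisfies both assumptions, with \(C_0=1\). This includes hard spheres.
\end{example}

\begin{example}[Area interaction]\label{ex:area}
Let \(z>0\), \(\gamma\in\R\), and let \(B(\eta)\) be the union of the Euclidean unit balls around the points of \(\eta\). The weights \(w(\xi\,|\,\eta)=z^{\#\xi}\exp(-\gamma|B(\xi)\setminus B(\eta)|)\) satisfy both assumptions. For \(d\ge2\) and large \(z=\gamma\) there are several Gibbs measures \cite{Rue71,CCK95}.
\end{example}

For a bounded Borel set \(\Lambda\), the finite-volume Gibbs kernel is
\[
G_\Lambda h(\omega)=\frac1{Z_\Lambda(\omega)}\int h(\xi_\Lambda\cup\omega_{\Lambda^c})\,w(\xi_\Lambda\,|\,\omega_{\Lambda^c})\,\pi(\dd\xi).
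\]
A \emph{Gibbs measure} is a probability measure \(\nu\) with \(\nu G_\Lambda=\nu\) for all such \(\Lambda\). Write \(\Ent_\nu[F]=\nu[F\log F]-\nu[F]\log\nu[F]\). Following Steenbeck \cite{Ste26}, we consider the modified logarithmic Sobolev inequalities
\begin{align}
\Ent_\nu[F]&\le c_\nu\,\nu\Big[\int b(x,\cdot)\,D_xF\,D_x\log F\,\dd x\Big],\tag{\textbf{MLSI--b}}\\
\Ent_\nu[F]&\le c_\nu\,\nu\Big[\int D_xF\,D_x\log F\,\dd x\Big]\tag{\textbf{MLSI--1}}
\end{align}
for all bounded local \(F>0\), and the concentration bound
\begin{equation}
\nu\big[\e^{t(F-\nu[F])}\big]\le\exp\Big\{c_\nu\,a^2t\,\frac{\e^{\beta t}-1}{\beta}\Big\},\qquad t\ge0,\tag{\textbf{MGF--CI}}
\end{equation}
for all bounded local \(F\) with \(|D_xF|\le\beta\) and \(\Gamma(F)\le a^2\). The right-hand side of (\textbf{MLSI--b}) is the entropy dissipation of the birth-and-death dynamics with birth rate \(b\) and death rate one. The inequality is due to Wu \cite{Wu00} for \(\pi\). For interacting processes it has been proved under Dobrushin-type conditions \cite{DPP13,EHS26}.

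Steenbeck shows that (\textbf{MLSI--1}) implies (\textbf{MGF--CI}), and that (\textbf{MGF--CI}) keeps every other translation-invariant law at positive specific relative entropy from \(\nu\). By the variational principle, \(\nu\) is then the only translation-invariant Gibbs measure. The argument adapts lattice results of \cite{CMRU20,CR22}. It leaves two questions open. \emph{Is anything lost in passing from the functional inequality to concentration? And how well can a Gibbs measure concentrate without satisfying the functional inequality?}

To compare rates of concentration, let \(\Lcal_v\), \(v>0\), be the class of local functions \(F\colon\Omega\to[0,1]\) with
\[
|D_xF|\le 1/v\quad\text{and}\quad\Gamma(F)\le 1/v\quad\text{everywhere}.
\]
Up to constants, these are the bounds obeyed by the average of a bounded local observable over a region of volume \(v\). The size of the region on which \(F\) depends is not restricted. Define
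\[
\alpha_\nu(v)=\sup\big\{\nu(F=1): F\in\Lcal_v,\ \nu(F=0)\ge\tfrac12\big\},\qquad\psi_\nu(v)=-\log\alpha_\nu(v).
\]

\begin{theorem}[Weak concentration implies MLSI]\label{thm:main}
Let \(d\ge2\), assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}, and let \(\nu\) be a translation-invariant Gibbs measure. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item \(\psi_\nu(v)\big/v^{\frac{d-2}{d-1}}\to\infty\) as \(v\to\infty\).
\item \(\psi_\nu(v)\ge cv\) for some \(c>0\) and all \(v>0\).
\item \(\nu\) satisfies {\rm(\textbf{MGF--CI})} with some constant.
\item \(\nu\) satisfies {\rm(\textbf{MLSI--1})} with some constant.
\item \(\nu\) satisfies {\rm(\textbf{MLSI--b})} with some constant.
\end{enumerate}
In this case \(\nu\) is the only Gibbs measure, translation-invariant or not, and there are \(c,C>0\) such that
\begin{equation}\label{eq:mixing}
\sup_{\omega\in\Omega}|G_\Delta h(\omega)-\nu[h]|\le Cn^d\e^{-cm}
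\end{equation}
for all \(n,m\ge1\), all \(0\le h\le1\) depending on \([-n,n]^d\), and all bounded \(\Delta\supseteq[-n-m,n+m]^d\).
\end{theorem}

So nothing is lost in Herbst's argument, and every rate that grows faster than \(v^{(d-2)/(d-1)}\) improves to volume order. The contrapositive is a quantitative statement about phase transitions.

\begin{corollary}\label{cor:coex}
Let \(d\ge2\), assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}, and suppose that there are at least two Gibbs measures, as in Example~\ref{ex:area} for large \(z=\gamma\). Then for each translation-invariant Gibbs measure \(\nu\) there are \(C<\infty\) and \(v_n\to\infty\) with
\[
\alpha_\nu(v_n)\ge\exp\big(-Cv_n^{(d-2)/(d-1)}\big).
\]
\end{corollary}

In the plane, (i) only asks that \(\alpha_\nu(v)\to0\). Since \(\mathrm{Var}_\nu[F]\ge\nu(F=0)\,\nu(F=1)\), we obtain the following.

\begin{corollary}\label{cor:plane}
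Let \(d=2\) and assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}. If one translation-invariant Gibbs measure satisfies the Poincar\'e inequality \(\mathrm{Var}_\nu[F]\le C\nu[\Gamma(F)]\) for all bounded local \(F\), then it satisfies {\rm(\textbf{MLSI--b})} and is the only Gibbs measure.
\end{corollary}

\begin{remark}[The exponent]
For \(d=3\), condition (i) reads \(\psi_\nu(v)\gg\sqrt v\). As \(\Gamma(\sqrt vF)\le1\) for \(F\in\Lcal_v\), the rate \(\sqrt v\) corresponds to exponential tails for Lipschitz functions, which is what a spectral gap provides. Any improvement on it therefore yields (\textbf{MLSI--b}).

One might have expected the threshold to be the surface order \(v^{(d-1)/d}\), the cost of filling a volume \(v\) with another phase. Here is a heuristic reason why it is smaller. In a large enough window, a droplet of the other phase of radius \(L\) is typical. Adding one layer to the largest droplet alters a volume \(v\approx L^{d-1}\), at a cost of only \(L^{d-2}\approx v^{(d-2)/(d-1)}\).
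\end{remark}

Equivalences between functional inequalities and mixing conditions go back to Stroock and Zegarli\'nski \cite{SZ92}. For continuum gases, spectral gaps and mixing are related in \cite{BCC02,GJM26}. These results use hypotheses that are uniform over volumes and boundary conditions. Zitt \cite{Zit08} derives uniqueness for lattice systems from finite-volume inequalities lying between the Poincar\'e and the logarithmic Sobolev inequality. Theorem~\ref{thm:main} assumes only a tail bound for one infinite-volume measure.

We now describe the proof. All its assertions are invariant under dilations, so we take \(R=1\). A \emph{cell} is a cube \(Q_i=i+[0,1)^d\), \(i\in\Z^d\). From now on all sets are unions of cells, and \(\Lambda^{+r}\) is the union of the cells whose index is within distance \(r\) of the index of a cell of \(\Lambda\). Two sets \(\Lambda,\Delta\) are \emph{separated} if \(\Lambda^{+1}\cap\Delta=\emptyset\).

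If \(V\) is a union of pairwise separated boxes with sides at most \(s\), let \(G_V\) resample all of these boxes independently. We call this kernel a \emph{layer} of range \(s\). A \emph{circuit} is a finite product of layers, and its range is the sum of their ranges. A \emph{random circuit} of range at most \(r\) is a finite convex combination of circuits of range at most \(r\). The intermediate notion is the following local mixing property.
\begin{enumerate}[label=(\textbf{LM})]
\item For every \(\delta>0\) and all large integers \(L\), there is a random circuit \(K\) of range at most \(\delta L\) with \(\sup_\eta|Kh(\eta)-\nu[h]|\le\delta\) for all \(0\le h\le1\) that depend on a cube of side \(L\).
\end{enumerate}

\begin{proposition}[Concentration implies local mixing]\label{prop:A}
In the setting of Theorem~\ref{thm:main}, {\rm(i)} implies {\rm(\textbf{LM})}.
\end{proposition}

\begin{proposition}[Local mixing implies MLSI]\label{prop:B}
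In the setting of Theorem~\ref{thm:main}, {\rm(\textbf{LM})} implies {\rm(\textbf{MLSI--b})} and \eqref{eq:mixing}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The propositions give (i)\(\Rightarrow\)(v) and \eqref{eq:mixing}. Integrating \eqref{eq:mixing} against another Gibbs measure gives uniqueness. Next, (v)\(\Rightarrow\)(iv) because \(b\le\bar b\), and (iv)\(\Rightarrow\)(iii) is Herbst's argument \cite{Wu00,Ste26}. If \(F\in\Lcal_v\) and \(\nu(F=0)\ge\frac12\), then \(\nu[F]\le\frac12\), and (iii) with \(t=sv\) gives \(\nu(F=1)\le\exp\{-sv/2+c_\nu sv(\e^s-1)\}\). A small \(s\) yields (ii). Finally, (ii)\(\Rightarrow\)(i) is clear.
\end{proof}

The main step is Proposition~\ref{prop:A}. We show that a perturbation of \(\nu\) with density at most \(\e^\lambda\) leaves relative entropy much smaller than \(\lambda\) on a random grid of thin walls, provided that the mesh is large compared with \(\lambda/\psi_\nu(\lambda)\). Resampling between the walls removes the rest. A cube of side \(L\) leads to \(\lambda\approx L^{d-1}\), and (i) says that a mesh \(o(L)\) then suffices.

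Several ingredients have known precursors. Ledoux \cite{Led11} uses reverse logarithmic Sobolev inequalities to produce Lipschitz test functions. Amplifying a rare event by taking many copies is familiar from dimension-free concentration \cite{Tal91,Goz09,GRS15}; here the copies are translates. Telescoping boundary entropies over nested regions goes back to Holley and Stroock \cite{HS77}. Proposition~\ref{prop:B} uses path coupling \cite{BD97} and proceeds through a block factorization of entropy, of the kind proved under strong spatial mixing in \cite{CP21}.

We do not prove that the exponent \((d-2)/(d-1)\) is optimal. The proofs also use the finite range in an essential way, so the infinite-range superstable potentials considered in \cite{Ste26} are not covered.

\section{Proofs}

Proposition~\ref{prop:A} is proved in Sections~\ref{sec:sweep}--\ref{sec:LM}, and Proposition~\ref{prop:B} in Sections~\ref{sec:contr}--\ref{sec:MLSI}. Unless stated otherwise, \(c,C>0\) depend only on \(d\) and \(b\) and may change from line to line.

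In a product of kernels, the left factor is performed first. Each layer \(G_V\) is the conditional expectation given \(\Fcal_{V^c}\) under \(\nu\). Hence the adjoint \(K^*\) of a random circuit \(K\) is obtained by reversing the order of the layers. If \(K\) has range at most \(r\) and \(h\) depends on \(\Lambda\), then \(Kh\) and \(K^*h\) depend on \(\Lambda^{+r}\), and do not change if boxes not contained in \(\Lambda^{+r}\) are omitted. From \(b\le\bar b\) we get
\begin{equation}\label{eq:void}
\e^{-|\Lambda|}\le Z_\Lambda\le\e^{(\bar b-1)|\Lambda|},\qquad G_\Lambda(\omega,\{\eta_\Lambda=\emptyset\})\ge\e^{-\bar b|\Lambda|}.
\end{equation}

A \emph{perturbation} is a probability measure \(\mu=f\nu\) with \(f\) bounded and local. We write \(I(\cdot\,|\,\cdot)\) for relative entropy, \(I(\mu)=I(\mu\,|\,\nu)\), and \(I_\Lambda(\mu)\) for the relative entropy of the restrictions of \(\mu\) and \(\nu\) to \(\Fcal_\Lambda\).

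\subsection{Regularization by a sweep}\label{sec:sweep}
Colour \(Q_i\) by \(i\bmod2\), and let \(V_1,\dots,V_{2^d}\) be the colour classes. The \emph{sweep} is the circuit \(M=G_{V_1}\cdots G_{V_{2^d}}\). Its square has range \(r_0:=2^{d+1}\).

Call \(h\ge0\) \emph{regular} if \(h(\eta)\le C_*h(\eta\setminus Q_j)\) for all \(\eta\) and \(j\), where \(C_*\ge1\) is the constant obtained in part (a) below. By \eqref{eq:void}, a regular \(h\) satisfies, for bounded \(\Lambda\),
\begin{equation}\label{eq:regular}
h\le C^{|\Lambda|}G_\Lambda h,\qquad\text{and}\qquad h\le C^{|\Lambda|}\nu[h]\ \text{ if \(h\) depends on \(\Lambda\)}.
\end{equation}

\begin{lemma}\label{lem:sweep}
Let \(g\ge0\) be bounded and local.
\begin{enumerate}[label={\rm(\alph*)}]
\item \(Mg\) and \(M^*g\) are regular.
\item If \(g\le1\), then \(\Gamma(Mg)\le C\).
\item If \(\inf g>0\), then \(u_s=s^{-1}\log M[(Mg)^s]\) satisfies
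\[
|D_xu_s|\le C,\qquad\Gamma(u_s)\le C\,\partial_su_s,\qquad s\in[\tfrac12,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Under \(M(\eta,\dd\zeta)\), the cells of \(\zeta\) are drawn colour by colour. Cell \(Q_i\) has conditional density \(q_i=w(\zeta_{Q_i}\,|\,\omega_i)/Z_{Q_i}(\omega_i)\) with respect to \(\pi\). Here \(\omega_i\) consists of \(\zeta\) in the neighbouring cells of earlier colour and of \(\eta\) in those of later colour. By (\textbf{A2}) and \eqref{eq:void}, deleting points from \(\omega_i\) multiplies \(q_i\) by at least \(c\). Moreover, \(c\le q_i\le C\) if \(\zeta_{Q_i}=\emptyset\).

Suppose that \(\eta'\subseteq\eta\) differ only in \(Q_j\). Only the densities of the neighbours of \(Q_j\) are affected, so
\begin{equation}\label{eq:ratio}
M(\eta,\dd\zeta)=p(\zeta)\,M(\eta',\dd\zeta),\qquad 0\le p\le C .
\end{equation}
The function \(p\) depends on \(Q_j^{+2}\), and \(p\ge c\) if \(\zeta\) has no point in \(Q_j^{+1}\). This proves (a), since \(M^*\) is also a sweep.

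Fix \(\eta\) and a bounded local \(h>0\). Put \(m=M(\eta,\cdot)\) and \(m^h=hm/m[h]\). Let \(p_x\) be the density in \eqref{eq:ratio} of \(M(\eta+\delta_x,\cdot)\) with respect to \(m\). Then
\[
\frac{D_xMh}{Mh}(\eta)=m^h[p_x]-m[p_x].
\]
For \(x\in Q_j\), Pinsker's inequality bounds the square of this by \(C\) times the relative entropy of \(m^h\) with respect to \(m\) on \(Q_j^{+2}\). Under \(m\), the configuration in a cell is a function of independent variables attached to the cells within distance \(2^d\). Thus, as \(j\) runs through a residue class modulo \(r_0+5\), the restrictions to the sets \(Q_j^{+2}\) are independent. Relative entropy with respect to a product measure is superadditive. Summing over the residue classes gives
\begin{equation}\label{eq:reverse}
\Gamma(Mh)(\eta)\le C\,Mh(\eta)^2\,I(m^h\,|\,m).
\end{equation}
The choice \(h=1+g\) proves (b).

Now let \(h\ge0\) be bounded, local and regular. We claim that \(m[h]\le Cm[h\one_{\zeta_{Q_i}=\emptyset}]\) for each \(i\). Write \(m[h]=\int h\prod_{i'}q_{i'}\,\dd\pi\), where the product runs over a large finite set of cells that contains \(Q_i\) and is closed under passing to neighbours of earlier colour. The factor \(h\prod_{i'\ne i}q_{i'}\) is at most \(C\) times its value at \(\zeta\setminus Q_i\). The remaining factor \(q_i\) integrates to one over \(\zeta_{Q_i}\), and the empty configuration contributes at least \(c\) to this integral. This proves the claim.

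As \(h\one_{\zeta_{Q_i}=\emptyset}\) is again regular, we can iterate the claim over the cells of \(Q_j^{+1}\). Together with \eqref{eq:ratio} this gives
\[
c\,Mh(\eta)\le Mh(\eta+\delta_x)\le C\,Mh(\eta).
\]
Apply this to the regular function \(h=(Mg)^s\). We get \(|D_xu_s|\le C\) and \(|D_xu_s|\le C|D_xMh|/Mh\). Since \(\partial_su_s(\eta)=s^{-2}I(m^h\,|\,m)\), part (c) follows from \eqref{eq:reverse}.
\end{proof}

\subsection{Relative entropy on thin walls}\label{sec:walls}
Fix an integer \(\ell>r_0\), and let \(\langle n\rangle\in\{0,\dots,3\ell\}\) be the distance from \(n\in\Z\) to \(6\ell\Z\). For \(1\le j\le d\), let \(S_j[a,a']\) be the union of the cells \(Q_i\) with \(a\le\langle i_j\rangle\le a'\). For \(k\in\{\ell+1,\dots,2\ell\}^d\) define the \emph{walls}
\[
W_k=\bigcup_{j=1}^dS_j[k_j,k_j],\qquad\text{so that}\qquad W_k^{+r}=\bigcup_{j=1}^dS_j[k_j-r,k_j+r]\quad(r\le\ell).
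\]
When \(k_j\) increases, consecutive walls move in opposite directions. The regions on either side of them are therefore nested, which is what the next lemma needs.

We write \(\av_k\) for the average over \(k\). The set \(W_k^c\) is a union of separated boxes with sides at most \(4\ell\). A given cell belongs to \(W_k^{+r}\) for a fraction at most \(d(2r+1)/\ell\) of the indices. By the Cauchy--Schwarz inequality, if each \(F_k\) depends on \(W_k^{+r_0}\), then
\begin{equation}\label{eq:average}
|D_x\av_kF_k|\le\frac C\ell\max_k|D_xF_k|,\qquad\Gamma(\av_kF_k)\le\frac C\ell\av_k\Gamma(F_k).
\end{equation}
Define
\[
K_\ell=\av_kM^2G_{W_k^c},\qquad\Wcal_\ell(\mu)=\av_kI_{W_k}(\mu M^2).
\]
The random circuit \(K_\ell\) has range at most \(5\ell\), and \(I(\mu K_\ell)\le\Wcal_\ell(\mu)\) by convexity.

On average, neither thickening the walls nor sweeping changes their entropy by much. No concentration is needed for this.

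\begin{lemma}\label{lem:walls}
For every perturbation \(\mu\),
\[
\av_kI_{W_k^{+r_0}}(\mu)\le\Wcal_\ell(\mu)+\frac C\ell\,I(\mu).
\]
\end{lemma}

\begin{proof}
Let \(S\subseteq T\) and \(S'\subseteq T^c\), and suppose that the \(\nu\)-conditional law of \(\eta_{S'}\) given \(\Fcal_T\) is \(\Fcal_S\)-measurable. The chain rule and convexity of relative entropy give
\begin{equation}\label{eq:markov}
I_{S\cup S'}(\mu)-I_S(\mu)\le I_{T\cup S'}(\mu)-I_T(\mu).
\end{equation}

We first show that
\begin{equation}\label{eq:thick}
\av_k\big[I_{W_k^{+r}}(\mu)-I_{W_k}(\mu)\big]\le\frac{2dr}\ell\,I(\mu),\qquad r\le r_0.
\end{equation}
Pass from \(W_k\) to \(W_k^{+r}\) in \(2dr\) steps, each moving one endpoint of one of the \(d\) intervals by one. Before a step that raises the upper endpoint in direction \(j\), the current set has the form \(S=S_j[k_j-a,n]\cup O\) with \(n=k_j+a'\). Here \(O\) is the union of the slabs in the other directions, and \(a,a',O\) do not depend on \(k_j\). Put \(T_n=S_j[0,n]\cup O\). Given \(\Fcal_S\), the bounded boxes that make up \(S^c\) are independent under \(\nu\), and each lies either in \(T_n\) or in \(T_n^c\). By \eqref{eq:markov}, the step increases the entropy by at most \(I_{T_{n+1}}(\mu)-I_{T_n}(\mu)\). The sum of these bounds over \(k_j\) telescopes and is at most \(I(\mu)\). Lower endpoints are treated in the same way, using \(S_j[n,3\ell]\cup O\). This proves \eqref{eq:thick}.

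Next let \(V\) be a colour class. Put \(S=W_k^{+1}\setminus V\) and \(S'=W_k\cap V\). Then \(W_k\subseteq S\cup S'\), and \(I_S(\mu)=I_S(\mu G_V)\le I_{W_k^{+1}}(\mu G_V)\). All neighbours of the cells of \(S'\) lie in \(S\), so \eqref{eq:markov} applies with \(T=V^c\). Hence
\[
I_{W_k}(\mu)-I_{W_k^{+1}}(\mu G_V)\le I_{V^c\cup(W_k\cap V)}(\mu)-I_{V^c}(\mu).
\]
Recall Shearer's inequality: if each coordinate of a product measure belongs to a random set with probability at most \(\theta\), then the expected relative entropy of the marginal on that set is at most \(\theta\) times the total relative entropy. Given \(\Fcal_{V^c}\), the measure \(\nu\) is a product over the cells of \(V\), of which only finitely many matter. So the right-hand side has average at most \(\frac d\ell I(\mu)\). Applying \eqref{eq:thick} to \(\mu G_V\), we obtain
\[
\av_kI_{W_k}(\mu)\le\av_kI_{W_k}(\mu G_V)+\frac{3d}\ell\,I(\mu).
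\]
Iterate this over the layers of \(M^2\), none of which increases \(I\), and add \eqref{eq:thick} with \(r=r_0\).
\end{proof}

\subsection{From concentration to local mixing}\label{sec:LM}
Throughout this subsection we assume (i), and drop the index \(\nu\) from \(\alpha\) and \(\psi\). In particular \(\alpha(v)\to0\).

If \(F\in\Lcal_v\) has median \(m\) and \(0<\eps\le1\), the two functions \(1\wedge((F-m)_\pm/\eps)\) belong to \(\Lcal_{\eps^2v}\) and vanish with probability at least \(\frac12\). Thus \(\nu(|F-m|\ge\eps)\le2\alpha(\eps^2v)\), and
\begin{equation}\label{eq:L1}
\vartheta(v):=\sup_{F\in\Lcal_v}\nu\big[|F-\nu[F]|\big]\longrightarrow0\qquad(v\to\infty).
\end{equation}
Translation invariance turns concentration into a relative estimate, which remains useful for very rare events.

\begin{lemma}\label{lem:rare}
Let \(\lambda\ge1\) with \(\alpha(\lambda)\le\frac14\). Let \(\phi\ge0\) be bounded and local with
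\[
|D_x\phi|\le\frac1{8\lambda},\qquad\Gamma(\phi)\le\frac\phi{8\lambda},\qquad\nu[\phi]\le\frac14 .
\]
Then \(\nu(\phi\ge1)\le16\,\alpha(\lambda)\,\nu[\phi]\).
\end{lemma}

\begin{proof}
We may assume that \(E=\{\phi\ge1\}\) has positive probability. Put \(N=\lfloor1/(4\nu[\phi])\rfloor\), so that \(N\ge1/(8\nu[\phi])\). Let \(\phi_1,\dots,\phi_n\), \(n\le N\), be translates of \(\phi\) that depend on disjoint bounded sets, and let \(E_1,\dots,E_n\) be the corresponding translates of \(E\). Put \(\Sigma=\sum_i\phi_i\) and \(F=1\wedge(2\Sigma-1)_+\).

Clearly \(|D_xF|\le1/\lambda\). Where \(\Sigma\ge2\) we have \(D_xF=0\), and elsewhere \(\Gamma(F)\le4\Sigma/(8\lambda)\le1/\lambda\). So \(F\in\Lcal_\lambda\). Markov's inequality gives \(\nu(F=0)\ge\frac12\), and therefore
\begin{equation}\label{eq:union}
\nu(E_1\cup\dots\cup E_n)\le\alpha(\lambda)\le\tfrac14 .
\end{equation}

We now choose the translates one at a time. Given the first \(n<N\), take \(m\) further translates of \(E\) depending on sets disjoint from each other and from the previous ones. By \eqref{eq:L1}, the average of their indicators tends to \(\nu(E)\) in \(L^1(\nu)\) as \(m\to\infty\). By \eqref{eq:union}, for large \(m\) one of them meets \(E_1\cup\dots\cup E_n\) in probability at most \(\nu(E)/2\). Take it as \(E_{n+1}\). In the end, \eqref{eq:union} gives \(N\nu(E)/2\le\alpha(\lambda)\).
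\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:core}
There is \(C_1>r_0\), depending only on \(d\) and \(b\), with the following property. Let \(0<\eps<1\), and suppose that
\begin{equation}\label{eq:cond}
\eps\lambda\ge C_1,\qquad\eps\ell\ge C_1,\qquad\psi(\lambda)\ge C_1\Big(1+\frac\lambda{\eps\ell}\Big).
\end{equation}
Then \(\Wcal_\ell(\mu)\le\eps\lambda\) for every perturbation \(\mu\le\e^\lambda\nu\).
\end{lemma}

\begin{proof}
A \emph{test family} \(g=(g_k)\) consists of bounded local functions such that \(\inf g_k>0\), \(\nu[g_k]=1\), and \(g_k\) depends on \(W_k\). For such a family put
\[
Y_s=\av_k\frac1s\log M[(Mg_k)^s],\qquad s\in[\tfrac12,1].
\]
By Lemma~\ref{lem:sweep}(c) and \eqref{eq:average}, \(Y_s\) is nondecreasing in \(s\) and
\begin{equation}\label{eq:HJ}
|D_xY_s|\le\frac C\ell,\qquad\Gamma(Y_s)\le\frac C\ell\,\partial_sY_s .
\end{equation}
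Jensen's inequality gives
\begin{equation}\label{eq:ends}
Y_{1/2}\ge\av_kM^2\log g_k,\qquad\nu[\e^{Y_1}]\le\av_k\nu[M^2g_k]=1 .
\end{equation}
Set \(A=16\lambda/\eps\) and
\[
J=\sup_{g}\,\sup_{y\ge0}\Big\{\sqrt{Ay}+\log\nu(Y_{1/2}\ge y)\Big\}.
\]
The family \(g_k=1\) shows that \(J\ge0\). By \eqref{eq:ends}, \(\nu(Y_{1/2}\ge y)\le\e^{-y}\), so \(J<\infty\). We will bound \(\Wcal_\ell\) in terms of \(J\), deduce a tail bound for \(Y_1\), and then use concentration to show that \(J\le\lambda\).

\emph{Step 1: every perturbation \(\mu\le\e^\kappa\nu\) satisfies}
\begin{equation}\label{eq:step1}
\Wcal_\ell(\mu)\le(\kappa+J+2)^2/A .
\end{equation}
Let \(f_k\) be the density of \(\mu M^2\) with respect to \(\nu\) on \(\Fcal_{W_k}\). It is bounded and local. For \(0<t<1\), take \(g_k=(1-t)f_k+t\). By \eqref{eq:ends}, \(\mu[Y_{1/2}]\ge\Wcal_\ell(\mu)+\log(1-t)\). On the other hand, by the definition of \(J\), the variable \(X=\sqrt{A(Y_{1/2})_+}\) satisfies \(\mu(X\ge x)\le\e^{\kappa+J-x}\) for \(x>0\). Hence \(\mu[X^2]\le(\kappa+J+2)^2\). Letting \(t\to0\) gives \eqref{eq:step1}.

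\emph{Step 2: for every test family and every \(y\in\R\),}
\begin{equation}\label{eq:step2}
\nu(Y_1\ge y)\le\exp\big\{J+2+CA/\ell-\sqrt{Ay_+}\big\}.
\end{equation}
We may assume that \(y>0\) and \(\nu(Y_1\ge y)=\e^{-\kappa}>0\). Let \(\mu=\nu(\cdot\,|\,Y_1\ge y)\), so that \(I(\mu)=\kappa\). The function \(M^2g_k\) depends on \(W_k^{+r_0}\) and has \(\nu\)-mean one. The Donsker--Varadhan inequality, Lemma~\ref{lem:walls} and Step 1 give
\[
y\le\mu[Y_1]\le\av_kI_{W_k^{+r_0}}(\mu)\le\frac{(\kappa+J+2)^2}A+\frac{C\kappa}\ell\le\frac{(\kappa+J+2+CA/\ell)^2}A .
\]
Solving for \(\kappa\) proves \eqref{eq:step2}.

\emph{Step 3: \(J\le\lambda\).} Suppose not. Then there are \(g\) and \(y\) with
\begin{equation}\label{eq:near}
\sqrt{Ay}+\log\nu(Y_{1/2}\ge y)>\max\{\lambda,J-1\}.
\end{equation}
In particular \(y>\eps\lambda/16\), and \(\sigma:=\sqrt{A/y}<16/\eps\). For \(v\ge1\) define
\[
X_s=\ell(Y_s-y)+v,\qquad\chi(t)=\int_{-\infty}^t\e^{-\operatorname{dist}(t',[0,v])}\,\dd t',\qquad\phi=\frac8v\int_{1/2}^1(1-s)\,\chi(X_s)\,\dd s .
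\]
We have \(\chi(t)=\e^t\) for \(t\le0\), \(\chi(t)\ge v\) for \(t\ge v\), and \(\chi\le v+2\). Therefore
\begin{equation}\label{eq:sandwich}
\one_{\{Y_{1/2}\ge y\}}\le\phi\le3\,(1\wedge\e^{X_1}).
\end{equation}
By \eqref{eq:HJ}, \(|D_xX_s|\le C\) and \(\Gamma(X_s)\le C\partial_sX_s\). As \(\log\chi'\) is \(1\)-Lipschitz, \(|D_x\chi(X_s)|\le C\chi'(X_s)|D_xX_s|\). Since \(\chi'\le1\), it follows that \(|D_x\phi|\le C/v\). The Cauchy--Schwarz inequality and an integration by parts give
\[
\Gamma(\phi)\le\frac C{v^2}\int_{1/2}^1(1-s)^2\,\partial_s[\chi(X_s)]\,\dd s\le\frac{2C}{v^2}\int_{1/2}^1(1-s)\,\chi(X_s)\,\dd s\le\frac Cv\,\phi .
\]
Choose \(v=C'\lambda\), with \(C'=C'(d,b)\) so large that \(\phi\) obeys the two gradient bounds of Lemma~\ref{lem:rare}.

We estimate \(\nu[\phi]\) in two ways. First, \(1\wedge\e^{X_1}\le\e^{X_1/\ell}\), so \eqref{eq:ends} gives \(\nu[\phi]\le3\e^{-y+v/\ell}\). If \(C_1\) is large, then \(v/\ell\le\eps\lambda/32\) by \eqref{eq:cond}, and \(\nu[\phi]\le3\e^{-\eps\lambda/32}\le\frac14\). Also \(\alpha(\lambda)\le\e^{-C_1}\le\frac14\), so Lemma~\ref{lem:rare} applies.

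Second, \(\sqrt{A(y-a)_+}\ge\sqrt{Ay}-\sigma a\) for all \(a\ge0\), and \(\sigma/\ell\le\frac12\) for large \(C_1\). By \eqref{eq:sandwich} and \eqref{eq:step2},
\[
\nu[\phi]\le3\int_0^\infty\e^{-t}\,\nu\Big(Y_1\ge y-\frac{v+t}\ell\Big)\dd t\le C\exp\Big\{J-\sqrt{Ay}+\frac{C\lambda}{\eps\ell}\Big\}.
\]
Lemma~\ref{lem:rare} and \eqref{eq:sandwich} now yield
\[
\sqrt{Ay}+\log\nu(Y_{1/2}\ge y)\le J+C+\frac{C\lambda}{\eps\ell}-\psi(\lambda).
\]
For large \(C_1\), the right-hand side is at most \(J-1\). This contradicts \eqref{eq:near}.

Finally, Steps 1 and 3 give \(\Wcal_\ell(\mu)\le(4\lambda)^2/A=\eps\lambda\) for \(\mu\le\e^\lambda\nu\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
We choose, in this order, a small \(\gamma\in(0,\frac1{100})\), a large \(B\ge2C_1\), and \(\lambda_*\ge C_1/\gamma\) such that
\[
\psi(\lambda)\ge B\lambda^{\frac{d-2}{d-1}}\qquad\text{for all }\lambda\ge\lambda_* .
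\]
The last choice is possible by (i). Then we let \(L\) be large. Let \(\Lambda\) be a cube of side \(L\), and put \(\Delta=\Lambda^{+L}\) and \(\ell=\lceil\gamma L\rceil\).

If \(h\ge0\) is bounded and depends on \(\Delta\), then \(M^2G_{W_k^c}h\) is regular and depends on at most \(CL^d/\ell\) cells. By \eqref{eq:regular},
\[
K_\ell h\le\e^{\lambda_0}\nu[h],\qquad\lambda_0:=CL^{d-1}/\gamma .
\]
So for each \(\eta\), the measure \(K_\ell(\eta,\cdot)\) agrees on \(\Fcal_\Delta\) with a perturbation \(\mu_0\le\e^{\lambda_0}\nu\).

We now halve the exponent repeatedly. Put \(\lambda_j=2^{-j}\lambda_0\), and let \(n\) be the first index with \(\lambda_n\le\lambda_*\). For \(j<n\) set
\[
\eps_j=\gamma2^{-j/d}+\frac{C_1}{\lambda_j},\qquad\ell_j=\bigg\lceil\frac{2C_1}{\eps_j}\Big(1+\frac{\lambda_j^{1/(d-1)}}B\Big)\bigg\rceil .
\]
Each triple \((\eps_j,\lambda_j,\ell_j)\) satisfies \eqref{eq:cond}, and \(\sum_{j<n}\eps_j\le C\gamma\). Using \(\eps_j\ge\gamma2^{-j/d}\), \(2^n\le2\lambda_0\) and \(\frac1d<\frac1{d-1}\), we find
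\[
\sum_{j<n}\ell_j\le n+\frac C\gamma\,\lambda_0^{1/d}+\frac C{\gamma B}\,\lambda_0^{1/(d-1)} .
\]
The first two terms are \(o(L)\). The third is at most \(\gamma L/2\) if \(B\) was chosen large enough in terms of \(\gamma\). Hence, for large \(L\), the random circuit
\[
K=K_\ell\,K_{\ell_0}\cdots K_{\ell_{n-1}}\,K_\ell
\]
has range at most \(20\gamma L\le L\).

Suppose that \(\mu_j\le\e^{\lambda_j}\nu\) is a perturbation, and write \(\mu_jK_{\ell_j}=f\nu\). By Lemma~\ref{lem:core}, \(\nu[f\log f]\le\eps_j\lambda_j\). The mass of \(f\) above the level \(\e^{\lambda_j/4}\) therefore satisfies
\[
m:=\nu\big[(f-\e^{\lambda_j/4})_+\big]\le\frac{4(\eps_j\lambda_j+1)}{\lambda_j}\le8\eps_j .
\]
The perturbation \(\mu_{j+1}=((f\wedge\e^{\lambda_j/4})+m)\nu\) is at most \(\e^{\lambda_{j+1}}\nu\), and is within total variation distance \(8\eps_j\) of \(\mu_jK_{\ell_j}\).

Let \(0\le h\le1\) depend on \(\Lambda\). Then \(K_{\ell_0}\cdots K_{\ell_{n-1}}K_\ell h\) depends on \(\Delta\), so \(|Kh(\eta)-\mu_n[K_\ell h]|\le8\sum_j\eps_j\). By Lemma~\ref{lem:sweep}(b) and \eqref{eq:average}, \(K_\ell h\in\Lcal_{c\ell}\), and its \(\nu\)-mean is \(\nu[h]\). Since \(\mu_n\le\e^{\lambda_*}\nu\),
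\[
|Kh(\eta)-\nu[h]|\le C\gamma+\e^{\lambda_*}\vartheta(c\ell).
\]
The last term tends to zero as \(L\to\infty\), by \eqref{eq:L1}. As \(\gamma\) can be arbitrarily small, (\textbf{LM}) follows.
\end{proof}

\subsection{From local mixing to a contracting dynamics}\label{sec:contr}
From now on we assume (\textbf{LM}). This property controls the law in a cube, but not its joint law with the surroundings. To obtain a coupling, we erase the configuration in a cube, let the system recover, and correct the small remaining error exactly.

A \emph{gate} on a cube \(U\) is a Markov kernel \(\Theta\) that changes the configuration only in \(U\), according to a law that depends on \(U^{+1}\), and satisfies \(G_U\Theta=G_U\). Gates preserve \(\nu\), and for bounded \(\Delta\),
\begin{equation}\label{eq:gate}
\begin{aligned}
G_\Delta\Theta&=\Theta G_\Delta=G_\Delta&&\text{if }U\subseteq\Delta,\\
G_\Delta\Theta&=\Theta G_\Delta&&\text{if \(U\) and \(\Delta\) are separated}.
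\end{aligned}
\end{equation}
A \emph{round} applies gates on pairwise separated cubes independently. The layers of \(M\) are rounds. For a product \(P\) of rounds, let \(P_\Delta\) be obtained by omitting all gates whose cube is not contained in \(\Delta\).

\begin{lemma}\label{lem:contr}
There are integers \(L,\varrho\) and a product \(P\) of at most \(\varrho/(10L)\) rounds, ending with the sweep \(M\) and using cubes of side at most \(5L\), with the following property. If \(\eta,\eta'\) agree outside a bounded set \(\Lambda\) and \(\Delta\supseteq\Lambda^{+\varrho t}\), possibly \(\Delta=\R^d\), then
\begin{equation}\label{eq:contr}
\|P_\Delta^t(\eta,\cdot)-P_\Delta^t(\eta',\cdot)\|_{\rm TV}\le|\Lambda|\,2^{-t},\qquad t\in\mathbb N .
\end{equation}
\end{lemma}

\begin{proof}
Let \(\delta>0\) be small, depending only on \(d\). By (\textbf{LM}) there are a large \(L\) and a random circuit \(K\) of range \(r\le\delta L\) whose error on cubes of side \(5L\) is at most \(\delta\). For \(a\in\Z^d\) define the \emph{block} \(B_a=La+[0,L)^d\), and put \(E_a=B_a^{+L}\) and \(U_a=B_a^{+2L}\).

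\emph{The gates.} Let \(K^a\) be \(K\) with all boxes not contained in \(U_a\) omitted, and let \(\mathsf R_a\) be the kernel that removes all points in \(E_a\). Put
\[
g(\eta)=\frac{\one_{\eta_{E_a}=\emptyset}}{G_{E_a}(\eta,\{\zeta_{E_a}=\emptyset\})},\qquad p=(K^a)^*g .
\]
The function \(p\) depends on \(E_a^{+(r+1)}\). For every \(\omega\), the measure \(\rho=G_{U_a}(\omega,\cdot)\) satisfies \(\rho K^a=\rho\), \(\rho\mathsf R_a=g\rho\) and \(\rho\mathsf R_aK^a=p\rho\).

Define a kernel \(\mathsf C_a\) as follows. At \(\zeta\), do nothing with probability \(1\wedge p(\zeta)^{-1}\). Otherwise make a \emph{correction}: resample from the probability measure proportional to \((1-p)_+\,G_{U_a}(\zeta,\cdot)\), or stay at \(\zeta\) if this measure vanishes. Since \(\rho[(p-1)_+]=\rho[(1-p)_+]\), we have \((p\rho)\mathsf C_a=\rho\). Hence
\[
\Theta_a=K^a\,\mathsf R_a\,K^a\,\mathsf C_a
\]
is a gate on \(U_a\).

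From the input \(\eta\), a correction occurs with probability \(K^aq(\eta)\), where \(q=\mathsf R_aK^a(1-1/p)_+\) depends on \(E_a^{+(2r+1)}\). On functions depending on this set, \(K^a\) agrees with \(K\). With \(h=\one_{p>1}\) we get
\[
\nu[q]=\nu[(p-1)_+]=\nu\mathsf R_a[Kh]-\nu[h]\le\delta .
\]
Applying (\textbf{LM}) to \(q\), a correction has probability at most \(2\delta\) from every input.

Group the gates \(\Theta_a\) into \(6^d\) rounds according to \(a\bmod6\). Let \(P\) be the product of these rounds followed by \(M\), and put \(\varrho=10(6^d+2^d)L\).

\emph{The coupling.} Realize each elementary step as a measurable function of the part of the configuration that it reads and of an independent random variable. Use the same variables, and the same choices of circuits, for all initial configurations. A \emph{discrepancy} is a cell in which two copies differ.

Suppose first that all initial discrepancies lie in one block. A round moves discrepancies by at most \(5L\). So for some \(N=N(d)\), all discrepancies during one step of \(P\) stay within a fixed set of \(N\) blocks, and only a fixed set of \(N\) gates \(\Theta_a\) can read them. The other gates act identically on the two copies. With probability at least \(1-4N\delta\), none of these \(N\) gates makes a correction in either copy.

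On that event, discrepancies spread only through the circuits \(K^a\), hence by at most \(2r\) per round. Suppose that one is present in a block \(B_a\) after the \(6^d\) rounds. Tracing it back, there was a discrepancy within distance \(2\cdot6^dr\le L\) of it immediately after \(\mathsf R_a\) was applied. This is impossible, since both copies were then empty in \(E_a\). So the copies agree. The expected number of blocks with a discrepancy after one step is thus at most \(4N^2\delta\le\frac12\).

If the copies differ in \(m\) blocks, interpolate between them one block at a time. The triangle inequality bounds the expected number of such blocks after one step by \(m/2\). Iterating gives \eqref{eq:contr} for \(P\). The argument uses only gates contained in \(\Lambda^{+\varrho t}\), so it also applies to \(P_\Delta\).
\end{proof}

\subsection{From contraction to the modified logarithmic Sobolev inequality}\label{sec:MLSI}
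Fix \(P\), \(L\) and \(\varrho\) as in Lemma~\ref{lem:contr}. Constants may now depend on them. We first compare conditional variances in large and in small cubes. With \(\|\cdot\|\) the norm of \(L^2(\nu)\), put
\[
\Vcal_n(u)=\sum_{i\in\Z^d}\big\|u-G_{Q_i^{+n}}u\big\|^2 .
\]
This is nondecreasing in \(n\).

\begin{lemma}\label{lem:var}
There is \(n_0\ge\varrho\) such that \(\Vcal_n(u)\le Cn^{2d+2}\,\Vcal_{n_0}(u)\) for all \(n\ge1\) and all bounded local \(u\).
\end{lemma}

\begin{proof}
Let \(\Lambda=Q_i^{+n}\), \(\Delta=\Lambda^{+\varrho n}\) and \(T=(1-G_\Lambda)P_\Delta^n\). The operator \(T\) has norm at most \(2\) on \(L^1(\nu)\). By \eqref{eq:contr}, its norm on \(L^\infty(\nu)\) is at most \(Cn^d2^{-n}\). By interpolation, its norm on \(L^2(\nu)\) is at most some \(\eps_n\), independent of \(i\), with \(\eps_n\to0\). Since \(TG_\Delta=0\),
\[
\|u-G_\Lambda u\|\le\|u-P_\Delta^nu\|+\eps_n\|u-G_\Delta u\| .
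\]
A gate \(\Theta\) on \(U\) is a contraction of \(L^2(\nu)\) with \(\Theta G_U=G_U\), so \(\|u-\Theta u\|\le2\|u-G_Uu\|\). Using \(u-\Theta\Theta'u=(u-\Theta u)+\Theta(u-\Theta'u)\) repeatedly, we get
\[
\|u-P_\Delta^nu\|\le2n\sum_U\|u-G_Uu\|,
\]
where the sum runs over the at most \(Cn^d\) gates of \(P_\Delta\). Square and sum over \(i\). Each gate occurs for at most \(Cn^d\) values of \(i\), so
\[
\Vcal_n(u)\le Cn^{2d+2}\,\Vcal_{\varrho}(u)+2\eps_n^2\,\Vcal_{(1+\varrho)n}(u).
\]
The number \(S=\sup_{n\ge1}n^{-2d-2}\Vcal_n(u)\) is finite, because \(\Vcal_n(u)=O(n^d)\) for bounded local \(u\). Choose \(n_0\ge\varrho\) with \(2\eps_n^2(1+\varrho)^{2d+2}\le\frac12\) for all \(n\ge n_0\). Then \(S\le C\Vcal_{n_0}(u)+S/2\), which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Let \(0\le h\le1\) depend on a bounded set \(\Lambda\), and let \(\Delta\supseteq\Lambda^{+\varrho t}\) be bounded. The function \(P^th=P_\Delta^th\) depends on \(\Lambda^{+\varrho t}\). By \eqref{eq:contr} its oscillation is at most \(|\Lambda^{+\varrho t}|2^{-t}\). Since \(G_\Delta h=G_\Delta P_\Delta^th\) and \(\nu[h]=\nu[P^th]\), this proves \eqref{eq:mixing}.

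For a perturbation \(\mu=f\nu\), write
\[
H_\Lambda(\mu)=I(\mu\,|\,\mu G_\Lambda)=\nu\Big[f\log\frac f{G_\Lambda f}\Big].
\]
By the chain rule, this is the minimum of \(I(\mu\,|\,\mu')\) over \(G_\Lambda\)-invariant probability measures \(\mu'\), and it increases with \(\Lambda\). We will prove the factorization
\begin{equation}\label{eq:factor}
I(\mu)\le C\sum_iH_{Q_i^{+n_0}}(\mu).
\end{equation}
A gate on \(U\) fixes \(\mu\) if \(f\) depends on \(U^c\). Hence rounds map perturbations to perturbations, and they do not increase the supremum of the density. Write \(\mu P^t=f_t\nu\).

\emph{Step 1: the entropy lost in one step.} Let \(\Pi\) be a round of \(P\), with cubes \(U\) whose union is \(V\). Since \(\Pi G_V=G_V\), we have \(I(\mu\Pi)\ge I(\mu G_V)\). Tensorization of entropy for the product kernel \(G_V\) gives
\[
I(\mu)-I(\mu\Pi)\le H_V(\mu)\le\sum_UH_U(\mu).
\]
Each cube \(U\) is either separated from a given bounded set \(\Lambda\) or contained in \(\Lambda^{+5L}\). By \eqref{eq:gate},
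\begin{equation}\label{eq:preserve}
G_{\Lambda^{+5L}}\Pi\,G_\Lambda=G_{\Lambda^{+5L}}\Pi .
\end{equation}
It follows that \(H_\Lambda(\mu\Pi)\le I(\mu\Pi\,|\,\mu G_{\Lambda^{+5L}}\Pi)\le H_{\Lambda^{+5L}}(\mu)\). Applying these two estimates to the successive rounds of \(P\), we obtain
\begin{equation}\label{eq:loss}
I(\mu)-I(\mu P)\le C\sum_iH_{Q_i^{+\varrho}}(\mu).
\end{equation}

\emph{Step 2: decay of the local entropies.} Let \(t\ge1\), \(\Lambda=Q_i^{+\varrho}\) and \(\Delta=\Lambda^{+\varrho t}\). We claim that
\begin{equation}\label{eq:decay}
H_\Lambda(\mu P^t)\le Ct^d2^{-t}\,\big\|\sqrt f-G_\Delta\sqrt f\big\|^2 .
\end{equation}
Consider the signed kernel \(T=P^t(1-G_\Lambda)\). Iterating \eqref{eq:preserve} gives \(G_\Delta T=0\), so \(T=(1-G_\Delta)P^t(1-G_\Lambda)\). By \eqref{eq:contr}, its total variation kernel satisfies \(|T|(\eta,\Omega)\le Ct^d2^{-t}\) for all \(\eta\). Also \(|T|\le P^t+P^tG_\Lambda\). So we can define a positive linear operator \(\widehat T\) by \((h\nu)|T|=(\widehat Th)\nu\).

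Put \(g=(G_\Delta\sqrt f)^2\), \(u=|\sqrt f-\sqrt g|\), \(a=\widehat T(u^2)\) and \(\bar f_t=G_\Lambda f_t\). Since \(P\) ends with a sweep, \(f_t\) has a regular version by Lemma~\ref{lem:sweep}(a). So \(f_t\le C\bar f_t\) by \eqref{eq:regular}, and \(\widehat Tf\le f_t+\bar f_t\le C\bar f_t\).

The measure \(g\nu\) is \(G_\Delta\)-invariant, so \((g\nu)T=0\) and \(f_t-\bar f_t\) is the density of \(((f-g)\nu)T\). Using \(|f-g|\le2u\sqrt f+u^2\) and the Cauchy--Schwarz inequality for \(\widehat T\),
\[
|f_t-\bar f_t|\le\widehat T|f-g|\le C(\bar f_ta)^{1/2}+a .
\]
Where \(a>\bar f_t\) we use \(|f_t-\bar f_t|\le C\bar f_t\) instead. In both cases \((f_t-\bar f_t)^2\le C\bar f_ta\). Therefore
\[
H_\Lambda(\mu P^t)\le\nu\Big[\frac{(f_t-\bar f_t)^2}{\bar f_t}\Big]\le C\nu[a]\le Ct^d2^{-t}\,\nu[u^2],
\]
which is \eqref{eq:decay}.

\emph{Step 3: summation.} For a fixed cube \(\Delta\), \eqref{eq:contr} gives \(\|\mu P^t-\mu G_\Delta P^t\|_{\rm TV}\to0\). By \eqref{eq:mixing}, \(G_\Delta f\to1\) uniformly as \(\Delta\uparrow\R^d\). Hence \(f_t\to1\) in \(L^1(\nu)\). The \(f_t\) are uniformly bounded, so \(I(\mu P^t)\to0\). Apply \eqref{eq:loss} to each \(\mu P^t\), sum over \(t\ge0\), and use \eqref{eq:decay}:
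\[
I(\mu)\le C\sum_iH_{Q_i^{+\varrho}}(\mu)+C\sum_{t\ge1}t^d2^{-t}\,\Vcal_{\varrho(t+1)}\big(\sqrt f\big).
\]
By Lemma~\ref{lem:var}, the last sum is at most \(C\Vcal_{n_0}(\sqrt f)\). Since \(\|\sqrt f-G_\Lambda\sqrt f\|^2\le\|\sqrt f-\sqrt{G_\Lambda f}\|^2\le H_\Lambda(\mu)\), we obtain \eqref{eq:factor}.

Finally, apply Lemma~\ref{lem:box} below to each term of \eqref{eq:factor}. Every point lies in \((2n_0+1)^d\) of the cubes \(Q_i^{+n_0}\), so (\textbf{MLSI--b}) follows.
\end{proof}

It remains to prove the inequality in a fixed cube, uniformly in the boundary condition. This uses only (\textbf{A1}) and (\textbf{A2}).

\begin{lemma}\label{lem:box}
Let \(\Lambda\) be a cube, \(\omega\in\Omega\) and \(\rho=G_\Lambda(\omega,\cdot)\). For every bounded measurable \(f>0\),
\[
\Ent_\rho[f]\le2\e^{C|\Lambda|}\,\mathcal E,\qquad\text{where}\quad\mathcal E=\rho\Big[\int_\Lambda b(x,\cdot)\,D_xf\,D_x\log f\,\dd x\Big].
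\]
\end{lemma}

\begin{proof}
Adding a positive constant to \(f\) does not increase \(\mathcal E\), so by approximation we may assume \(\inf f>0\). Normalize \(\rho[f]=1\). The measure \(\mu=f\rho\) has Papangelou intensity \(\hat b(x,\eta)=b(x,\eta)f(\eta+\delta_x)/f(\eta)\) in \(\Lambda\). Let \(\mathcal G_s\) be generated by the points of \(\Lambda\) with first coordinate less than \(s\), and put
\[
\beta_x=\rho[b(x,\cdot)\,|\,\mathcal G_{x_1}],\qquad\tilde\beta_x=\mu[b(x,\cdot)\,|\,\mathcal G_{x_1}],\qquad\hat\beta_x=\mu[\hat b(x,\cdot)\,|\,\mathcal G_{x_1}].
\]
Regard the first coordinate as time and the others as marks. By the Georgii--Nguyen--Zessin equation, \(\beta\) and \(\hat\beta\) are the conditional intensities of \(\rho\) and \(\mu\). A process with conditional intensity \(\beta\) has density \(\prod_{x\in\eta}\beta_x\exp\int(1-\beta_x)\,\dd x\) with respect to \(\pi\), up to any given time \cite[Sections 7.2--7.3]{DVJ03}. With \(\Psi(a,a')=a\log(a/a')-a+a'\), this gives
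\[
\mathcal R(s):=\mu\Big[I\big(\mu(\cdot\,|\,\mathcal G_s)\,\big|\,\rho(\cdot\,|\,\mathcal G_s)\big)\Big]=\int_{\Lambda\cap\{x_1\ge s\}}\mu\big[\Psi(\hat\beta_x,\beta_x)\big]\,\dd x .
\]

We have \(\Psi(a,a')=\sup_t\{at-a'(\e^t-1)\}\). In particular \(\hat\beta t\le2\Psi(\hat\beta,\tilde\beta)+2\tilde\beta y\), where \(y=\e^{t/2}-1\). Since \(\e^t-1=y^2+2y\), optimizing over \(y\) gives
\[
\Psi(\hat\beta,\beta)\le2\Psi(\hat\beta,\tilde\beta)+(\tilde\beta-\beta)^2/\beta .
\]
For the first term, joint convexity of \(\Psi\) yields
\[
\mu[\Psi(\hat\beta_x,\tilde\beta_x)]\le\mu\big[\Psi(\hat b(x,\cdot),b(x,\cdot))\big]\le\rho\big[b(x,\cdot)\,D_xf\,D_x\log f\big].
\]
For the second, let \(\eta'\) be \(\eta\) without its points in \(\Lambda\) of first coordinate at least \(x_1\). Under \(\rho(\cdot\,|\,\mathcal G_{x_1})\), there is no such point within distance one of \(x\) with probability at least \(c\), because \eqref{eq:void} holds for all bounded Borel sets. Hence \(\beta_x\ge c\,b(x,\eta')\), and (\textbf{A2}) gives \(b(x,\eta)\le C\beta_x\). Pinsker's inequality and \(\beta_x\le\bar b\) now give \(\mu[(\tilde\beta_x-\beta_x)^2/\beta_x]\le C\mathcal R(x_1)\), where \(0/0=0\). Altogether,
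\[
\mathcal R(s)\le2\mathcal E+C\int_{\Lambda\cap\{x_1\ge s\}}\mathcal R(x_1)\,\dd x .
\]
The function \(\mathcal R\) is bounded, and equals \(\Ent_\rho[f]\) for \(s\) to the left of \(\Lambda\). Gronwall's lemma completes the proof.
\end{proof}

\end{document}
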